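# Information Ceilings for Count-Based Correction of the KSG Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the strict-radius Kraskov–Stögbauer–Grassberger (KSG) mutual-information estimator can be corrected from its own neighborhood counts. We consider additive isotropic Gaussian noise, fixed dimension $p$ and neighbor index $k$, and information $I_n$ that exceeds the estimator's $\log n$ ceiling by a diverging amount. For a standard Gaussian source, the saturation correction of Gorle and Weissman, used without clipping, is consistent whenever $(p+1)\log n-I_n\to\infty$, and no function of the counts works on a larger range. For $L$ equally weighted, well-separated isotropic Gaussian components with unknown variances, consistent estimation from the counts is possible if and only if $(1+p/L)\log n-I_n\to\infty$. For an unknown source in a class of smooth, light-tailed densities, with known noise level, it is possible if and only if $I_n/\log n\to1$. The lower bounds come from explicit pairs of sources whose informations differ by any prescribed constant, although their counts cannot be told apart reliably.

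## 1. Introduction

We study what the neighborhood counts of a nearest-neighbor estimator reveal about a nearly deterministic channel. When the noise is much narrower than the spacing between observations, almost every count takes its smallest possible value. We ask when the few exceptions still determine the mutual information.

The KSG estimator [1] averages a fixed function of two marginal counts. Its error for a fixed distribution is analyzed in [2, 3]. Its value is at most about $\log n$ [4], and the same order limits distribution-free lower confidence bounds [5]. Geometric corrections avoid the ceiling by returning to the coordinates of the observations [4, 6].

The closest earlier work is that of Gorle and Weissman [7], who correct KSG from the counts alone. For a Gaussian channel with $u_n=ne^{-I_n}\to u\in(0,\infty)$, they compute the limiting bias and estimate $u$ from the fraction of saturated neighborhoods. Their guarantee requires a known source and $u$ in a fixed compact interval, so that $I_n=\log n+O(1)$.

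We find how far each restriction can be relaxed in the thin regime $u_n\to0$, allowing arbitrary functions of all $2n$ counts.

| Source, observed in additive Gaussian noise | The counts determine $I_n$ exactly when |
|---|---|
| Standard Gaussian, unknown noise level | $(p+1)\log n-I_n\to\infty$ |
| $L$ separated, equally weighted Gaussians with unknown variances | $(1+p/L)\log n-I_n\to\infty$ |
| Unknown tame density (Section 2.2), known noise level | $I_n/\log n\to1$ |

In the first model, the counts reduce the required sample size from order $e^{I}$ to just above $e^{I/(p+1)}$, and the saturation fraction already achieves this. In the last model, no correction improves the exponent.

The thresholds have a common explanation. Let $h$ be the noise width divided by the neighbor spacing $n^{-1/p}$. For a source density $f$, the number of neighborhoods with at least $j$ extra points is proportional to $nh^j\int f^{1+j/p}$. The counts thus supply the $j$th moment of $f(X)^{1/p}$ as long as $nh^j\to\infty$. The information, however, depends on the logarithmic mean of this variable. Recovering it takes $L$ moments for the mixture and unboundedly many for an unknown source.

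The main difficulty is to show that the counts contain nothing further. At the threshold with $L\ge2$, polynomially many neighborhoods are unsaturated, they are dependent, and every saturated neighborhood carries one more bit. We therefore compare the laws of the entire count vectors in total variation.

Moment matching and polynomial approximation are established tools for functional and mixture estimation [8–10], and integrals of powers of $f$ are familiar limits of nearest-neighbor statistics [11]. We also use Stone's cone argument [12] and Poisson approximation for independent rare events [13, 14].

Section 2 fixes the model, and Section 3 derives the law of the extra points. Section 4 compares count laws, and Section 5 deduces the three ceilings. Appendices A and B contain the supporting estimates.

## 2. Channel, Counts, and Resolution Scale

### 2.1 Strict-radius counts

Fix $p,k\ge1$, write $|\cdot|$ for the max norm, and use natural logarithms. The $n$ observations are iid pairs
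$$Y_i=X_i+\sigma Z_i,\qquad Z_i\sim N(0,I_p)\text{ independent of }X_i,\qquad \sigma=\sigma_n>0,$$
and $I_n=I(X_1;Y_1)$. Put $A_{ij}=|X_j-X_i|$, $B_{ij}=|Y_j-Y_i|$ and $J_{ij}=\max(A_{ij},B_{ij})$. For query $i$, let $\varepsilon_i$ be the $k$th smallest $J_{ij}$ over $j\neq i$. The counts and the estimator are
$$N_{x,i}=\#\{j\ne i:A_{ij}<\varepsilon_i\},\qquad N_{y,i}=\#\{j\ne i:B_{ij}<\varepsilon_i\},$$
$$\widehat I_{n,k}=\psi(k)+\psi(n)-\frac1n\sum_i\{\psi(N_{x,i}+1)+\psi(N_{y,i}+1)\},$$
where $\psi$ is the digamma function.

Call $j$ an *extra point* of $i$ if $\min(A_{ij},B_{ij})<\varepsilon_i<J_{ij}$. Ties have probability zero, so the number of extra points is the *excess*
$$T_i=N_{x,i}+N_{y,i}-(2k-1).$$
The query is *saturated* if $T_i=0$, in which case its count pair is $(k,k-1)$ or $(k-1,k)$. Write $Q_j=\#\{i:T_i\ge j\}$, and let $\overline S_n=1-Q_1/n$ be the saturation fraction. The digamma recurrence gives
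$$0\le\psi(n)-\psi(k+1)-\widehat I_{n,k}\le\frac1{kn}\sum_iT_i.\tag{1}$$

A *count estimator* $\widetilde I_n$ is any function of $\mathbf N_n=((N_{x,i},N_{y,i}))_{i\le n}$. It is *consistent* if $\widetilde I_n-I_n\to0$ in probability.

Our lower bounds use the usual two-point argument. Suppose the difference between the informations of two models tends to a nonzero constant. If the total variation distance $d_{\rm TV}$ between their count laws stays bounded away from one along a subsequence, then no count estimator is consistent for both.

### 2.2 Sources and noise width

A density $f\in C^\infty(\mathbb R^p)$ belongs to $\mathcal T_b$, $b\ge1$, if
$$f(x)\le be^{-|x|^2/b},\qquad \|\nabla f\|_1\le bf\,(1+|\log f|)^b\quad\text{on }\{f>0\},$$
and each higher partial derivative obeys a bound of the second kind with its own constant. We call $f$ *tame* if it belongs to some $\mathcal T_b$. Examples are the standard Gaussian density $\varphi_p$ and the bump proportional to $\exp\{-1/(1-\|x\|_2^2)\}$ on the Euclidean unit ball. Finite mixtures of shifted, rescaled bumps with disjoint supports are also tame.

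Set
$$w=n^{-1/p},\qquad h=h_n=\sigma_n/w.$$
**We assume throughout that $h_n\to0$.** For a fixed tame source with differential entropy $\operatorname{Ent}(f)$,
$$I_n=\operatorname{Ent}(f)-\tfrac p2\log(2\pi e\sigma_n^2)+o(1)=\log n-p\log h+O(1).\tag{2}$$
Indeed, adding noise cannot lower the entropy. The reverse inequality holds in the limit because second moments converge and relative entropy to $\varphi_p$ is lower semicontinuous. Thus $u_n\asymp h^p$, and $h\to0$ is the thin regime. Whenever $I_n=\log n-p\log h+O(1)$,
$$nh^L\to\infty\iff(1+p/L)\log n-I_n\to\infty.\tag{3}$$

The positive constants $c,C$ may change between occurrences, as may $\Lambda$, which denotes a bound of the form $C(\log n)^C$. A quantity is *negligible* if it decays faster than every power of $n$. In proofs about counts, we condition each $Z_i$ on $|Z_i|\le\log n$. This changes the sample law negligibly, and it keeps the noise coordinates independent and symmetric.

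## 3. Excess Counts

Define $D(z)=\mathbb E\|Z-z\|_1$ and
$$c_j=\frac{2^j}{j!}\,\frac{\Gamma(k+j-j/p)}{\Gamma(k)}\,\mathbb E\,D(Z)^j,\qquad Z\sim N(0,I_p).$$

**Proposition 3.1 (Thin excess law).** *Fix $j\ge1$, and let the source density be $f\in\mathcal T_b$. Up to negligible terms, both $\mathbb E\binom{T_1}{j}$ and $\mathbb P(T_1\ge j)$ equal*
$$h^j\Big\{c_j\int f^{1+j/p}+o(1)\Big\},$$
*and $\operatorname{Var}Q_j\le Cnh^j$. In particular, if $nh^j\to\infty$, then*
$$\frac{Q_j}{c_jnh^j}\longrightarrow\int f^{1+j/p}\quad\text{in probability}.\tag{4}$$
*All assertions are uniform over $\mathcal T_b$.*

*Proof.* Condition on $(X_1,Z_1)=(x,z)$, and put
$$F(r)=\mathbb P(J_{12}\le r),\qquad F^+(r)=\mathbb P\{\min(A_{12},B_{12})<r<J_{12}\}.$$
Given $\varepsilon_1=r$, the excess is binomial with $n-1-k$ trials and success probability $F^+(r)/(1-F(r))$. The variable $G_n=nF(\varepsilon_1)$ is $n$ times a $\operatorname{Beta}(k,n-k)$ variable. It is independent of $(x,z)$ and converges to $\operatorname{Gamma}(k,1)$ with all positive moments.

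*Typical queries.* Suppose $f(x)\ge n^{-1/2}$ and $r\le n^{-1/(3p)}$. Write
$$y=2r(nf(x))^{1/p},\qquad g=hf(x)^{1/p},\qquad v(y)=\mathbb E\prod_{a=1}^p(y-g|Z_a-z_a|)_+ .$$
The density is uniformly $(1+o(1))f(x)$ at all relevant competitors, by (A.1). Computing the overlap of two cubes, as in [7], gives
$$nF(r)=(1+o(1))v(y),\qquad nF^+(r)=(2+o(1))\{y^p-v(y)\}.$$
In particular, $nF(n^{-1/(3p)})\ge cn^{1/6}$, so $\varepsilon_1\le n^{-1/(3p)}$ outside a negligible event. In that case $F(\varepsilon_1)=o(1)$.

Nonnegative numbers $\alpha_a$ with sum $\alpha$ satisfy $\alpha-\alpha^2/2\le1-\prod_a(1-\alpha_a)_+\le\alpha$. Hence
$$0\le gD_n(z)y^{p-1}-\{y^p-v(y)\}\le Cg^2(1+|z|)^2y^{p-2},$$
where $D_n$ is the version of $D$ for truncated noise. It converges to $D$ locally uniformly.

It follows that either $y\le2gD_n(z)$ or $v(y)\ge y^p/2$. At $r=\varepsilon_1$, this yields
$$nF^+(\varepsilon_1)/h\le C(1+|z|+G_n^{1/p})^p,$$
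and the right side has bounded moments of every order. When $(z,G_n)$ stays in a compact subset of $\mathbb R^p\times(0,\infty)$, the same estimates give $y^p=G_n+o(1)$ and
$$nF^+(\varepsilon_1)/h=2f(x)^{1/p}D(z)G_n^{1-1/p}+o(1).$$
Taking binomial factorial moments, we find that these queries contribute $h^j\{c_j\int f^{1+j/p}+o(1)\}$ to $\mathbb E\binom{T_1}j$.

*Low-density queries.* The event $f(X_1)<n^{-1/2}$ has probability at most $n^{-1/4}\int\sqrt f$. Let $R$ be the $k$th smallest source distance. Since $|A_{1l}-B_{1l}|\le2\sigma\log n$, all joint neighbors and extra points have source distance at most $R+4\sigma\log n$. Thus $T_1$ is at most the number of source distances in $(R,R+4\sigma\log n]$.

Given $x$ and $R$, this number is binomial. Outside a negligible event, $R$ is at most the radius $r(x)$ of Appendix A. The shell is covered by $2p$ slabs, so Lemma A.1 bounds the binomial mean by $\Lambda h$ plus a negligible term. Up to a negligible term, these queries therefore contribute at most $\Lambda n^{-1/4}h^j=o(h^j)$.

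This proves the factorial-moment formula. The tail formula follows from
$$0\le\binom Tj-\mathbf 1\{T\ge j\}\le(j+1)\binom T{j+1}.$$

*Variance.* Let $Q_j^{-l}$ be computed without observation $l$. The deletion can change the indicator of a query $i\neq l$ in only two ways.

- The point $l$ is one of its $k$ joint neighbors. The new excess is then $T_i^*$, the excess of $i$ in the full sample at neighbor index $k+1$.
- We have $T_i=j$, and $l$ is an extra point. Then $l$ has rank at most $k+j$ in one marginal.

In fixed dimension, a point is among the $m$ nearest neighbors of at most $Cm$ others [7, Lemma C.1]. Therefore $|Q_j-Q_j^{-l}|\le C$, and
$$\sum_l|Q_j-Q_j^{-l}|\le(1+k+j)Q_j+k\,\#\{i:T_i^*\ge j\}.$$
The Efron–Stein inequality [15, Theorem 3.1] gives $\operatorname{Var}Q_j\le\sum_l\mathbb E(Q_j-Q_j^{-l})^2$. The tail formula at indices $k$ and $k+1$ now gives the variance bound, and Chebyshev's inequality gives (4). ∎

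## 4. Indistinguishable Count Laws

Fix a tame $f$, an integer $L\ge1$ and $t\in(0,1]^L$. In the *labeled model*, observation $i$ has an independent uniform label $\ell_i\in\{1,\dots,L\}$, source $U_i\sim f$ and output $U_i+\sigma t_{\ell_i}Z_i$. Counts are computed within each label class, and the labels are then discarded. We ignore the negligible event that a class has at most $k$ members.

Counts are invariant under common translations and dilations. The labeled model therefore describes a mixture of $L$ distant copies of $U/t_\ell$, all observed at noise level $\sigma$.

**Theorem 4.1 (Count comparison).** *Let $t,t'\in(0,1]^L$ satisfy $\sum_\ell t_\ell^j=\sum_\ell (t'_\ell)^j$ for $1\le j<L$. Along any sequence on which $nh^L$ is bounded, the count vectors of the two labeled models satisfy*
$$d_{\rm TV}(\mathbf N_n,\mathbf N_n')\le1-\exp(-Cnh^L)+o(1).\tag{5}$$

*Proof.* Put $\gamma=1/(4L^2)$ and $\eta=hn^\gamma\log n$. Then
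$$\eta\le\Lambda n^{-3/(4L)},\qquad n\eta^L\le\Lambda n^{1/(4L)}.\tag{6}$$
Appendix B groups the queries that may be unsaturated into clusters of bounded size. The *outcome* of a cluster is the histogram of count pairs among its unsaturated queries. Nonzero outcomes lie in a fixed finite set $\Omega$.

Let $\nu_\omega$ be the expected number of these clusters with outcome $\omega$. Let $\operatorname{CP}(\nu)$ be the law of $\sum_\omega\omega P_\omega$, with independent $P_\omega\sim\operatorname{Pois}(\nu_\omega)$. Lemmas B.5 and B.2 give
$$d_{\rm TV}(\mathbf N_n,\mathbf N_n')\le d_{\rm TV}(\operatorname{CP}(\nu),\operatorname{CP}(\nu'))+o(1),\qquad|\nu_\omega-\nu'_\omega|\le Cn\eta^L.$$
Call an outcome *high* if it includes a query of excess at least $L$, and *low* otherwise. Each compound Poisson variable is the sum of independent high and low parts.

*High outcomes.* Their total intensity is at most $\mathbb EQ_L$. Applying Proposition 3.1 within each label class gives $\mathbb EQ_L\le Cnh^L+o(1)$. In both models, the high part is thus zero with probability at least $\exp(-Cnh^L)-o(1)$. The distance between the high parts is at most the right side of (5).

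*Low outcomes.* We show that the distance between the low parts tends to zero. This is immediate if $L=1$ or $n\eta^L\to0$. Passing to subsequences, we may suppose that $L\ge2$ and $n\eta^L\ge c$. Then
$$nh^{L-1}=\frac{n\eta^L}{h\,n^{1/(4L)}(\log n)^L}\ge\frac{n^{3/(4L)}}\Lambda .$$
Split each low part into a common part, with intensities $\min(\nu_\omega,\nu'_\omega)$, and an independent remainder. The remainder has expected $\ell^1$ norm $O(n\eta^L)$.

For every count pair $\theta$ of excess between $1$ and $L-1$, Lemma B.4 shows that the outcome consisting of a single query with pair $\theta$ has intensity at least $cnh^{L-1}$ in both models. A unit shift changes $\operatorname{Pois}(\lambda)$ by at most $\lambda^{-1/2}$ in total variation. Adding either remainder to the common part therefore changes its law by at most
$$\frac{Cn\eta^L}{\sqrt{nh^{L-1}}}\le\Lambda n^{-1/(8L)}\longrightarrow0.$$
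Adding the high and low distances proves (5). ∎

The level sets of a Chebyshev polynomial provide explicit matching vectors.

**Lemma 4.2 (Matching scales).** *For every $L\ge1$ and $\Delta>0$, there are $t,t'\in(0,1]^L$ with equal power sums of orders $1,\dots,L-1$ and*
$$\frac pL\sum_\ell\log(t_\ell/t'_\ell)=\Delta.$$

*Proof.* For $0<\alpha\le\pi/2$, let
$$t_\ell(\alpha)=\sin^2\frac{\alpha+\pi\ell}L.$$
The $j$th power is a trigonometric polynomial of degree $j$ in $2(\alpha+\pi\ell)/L$. For $j<L$, summing over $\ell$ removes its nonconstant terms, so the power sum does not depend on $\alpha$. The sine product formula gives $\prod_\ell t_\ell(\alpha)=4^{1-L}\sin^2\alpha$. Take $t=t(\pi/2)$ and $t'=t(\alpha)$ with $\sin\alpha=e^{-L\Delta/(2p)}$. ∎

## 5. Information Ceilings

### 5.1 The Gaussian channel

The channel of [7] is $Y=(1-\delta_n)X+\sqrt{\delta_n(1-\delta_n)}\,Z$ with $X\sim N(0,I_p)$. There $X-Y\sim N(0,\delta_nI_p)$ is independent of $Y$. After exchanging the marginals and rescaling, this is our channel with $f=\varphi_p$ and $\sigma_n^2=\delta_n/(1-\delta_n)$. In the thin regime, $u_n\sim h^p$.

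We use two results about this channel [7, Theorem 5.1 and Corollary 6.1].

- The limiting bias satisfies $B_{p,k}(u)=\log u-\psi(k+1)+O(u^{1/p})$ as $u\downarrow0$.
- If $u_n\to u\in(0,\infty)$, then $\overline S_n\to q_{p,k}(u)$ in $L^2$, where $q_{p,k}$ is a continuous decreasing bijection from $(0,\infty)$ onto $(0,1)$.

Removing the clipping from the correction in [7, Corollary 6.2] gives
$$\widehat u_n=q_{p,k}^{-1}(\overline S_n),\qquad\widehat I_n^{\rm cal}=\widehat I_{n,k}-B_{p,k}(\widehat u_n).$$
We set $\widehat I_n^{\rm cal}=0$ if $\overline S_n\in\{0,1\}$.

**Theorem 5.1 (Range of saturation-based correction).** *For this channel, suppose $u_n\to0$.*

*(a) If $(p+1)\log n-I_n\to\infty$, then $\widehat I_n^{\rm cal}$ is consistent.*

*(b) Otherwise, no count estimator is consistent for both noise sequences $\sigma_n$ and $\sigma_n/2$.*

*Proof.* Put $c_*=c_1\int\varphi_p^{1+1/p}$. We first show that
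$$1-q_{p,k}(u)\sim c_*u^{1/p},\qquad u\downarrow0.\tag{7}$$
Take any sequence $u^{(m)}\to0$. Choose increasing sample sizes $n_m\ge1/u^{(m)}$ so large that, at resolution $u^{(m)}$, the ratio of $\mathbb P(T_1\ge1)$ to $1-q_{p,k}(u^{(m)})$ is within $1/m$ of one. Proposition 3.1 along this sequence gives (7).

In part (a), $nh\to\infty$ by (3). Hence (4) gives $(1-\overline S_n)/(c_*u_n^{1/p})\to1$ in probability. It follows that $\widehat u_n\to0$, and then from (7) that $\widehat u_n/u_n\to1$, both in probability. Consequently
$$B_{p,k}(\widehat u_n)=\log u_n-\psi(k+1)+o_{\mathbb P}(1).$$
Proposition 3.1 also gives $\mathbb ET_1\to0$, so (1) yields $\widehat I_{n,k}=\log n-\psi(k+1)+o_{\mathbb P}(1)$. The difference is $\log n-\log u_n+o_{\mathbb P}(1)=I_n+o_{\mathbb P}(1)$.

In part (b), $nh$ is bounded along a subsequence. Apply Theorem 4.1 with $L=1$, $t=1$ and $t'=1/2$. The two informations differ by $p\log2+o(1)$. ∎

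### 5.2 Gaussian mixtures

For a fixed $t\in(0,1]^L$, consider the source
$$X=(\ell\log n)\,e_1+U/t_\ell,\tag{8}$$
where $\ell$ is uniform on $\{1,\dots,L\}$, $U\sim N(0,I_p)$ is independent of $\ell$, and $e_1$ is the first coordinate vector.

**Theorem 5.2 (Ceiling for $L$ components).** *Fix $L\geq1$, and suppose $h_n\to0$. A count estimator that is consistent for (8) at every $t\in(0,1]^L$ exists if and only if*
$$(1+p/L)\log n-I_n\longrightarrow\infty,$$
*a condition that does not depend on $t$. This holds whether or not $\sigma_n$ is known.*

*Moreover, for every $\Delta>0$ there are two such sources whose informations differ by $\Delta+o(1)$ and whose counts satisfy (5) whenever $nh^L$ is bounded.*

*Proof.* With probability tending to one, every component contains more than $k$ observations and has sample diameter $O(\sqrt{\log n})$ in both marginals. The counts then agree with those of the labeled model.

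We have $I_n=I(\ell;Y)+I(X;Y\mid\ell)$, and Fano's inequality gives $I(\ell;Y)\to\log L$. With $g_\ell=hL^{-1/p}t_\ell$, this yields
$$I_n=\log n-\frac pL\log\prod_\ell g_\ell+o(1).\tag{9}$$
By (3), the stated condition is $nh^L\to\infty$. Theorem 4.1, Lemma 4.2 and (9) prove its necessity and the last assertion. The two sources use the same $\sigma_n$.

Now suppose $nh^L\to\infty$. The class sizes are $(1+o_{\mathbb P}(1))n/L$, so (4) gives
$$\widehat P_j:=\frac{L\,Q_j}{nc_j\int\varphi_p^{1+j/p}}=(1+o_{\mathbb P}(1))\sum_\ell g_\ell^j,\qquad1\le j\le L.$$
Let $\mathcal E$ be the Newton polynomial that expresses a product of $L$ numbers through their first $L$ power sums. It is homogeneous of degree $L$ when its $j$th argument has weight $j$. By continuity, $\mathcal E(\widehat P_1,\dots,\widehat P_L)/\prod_\ell g_\ell\to1$ in probability. Thus
$$\widetilde I_n=\log n-\frac pL\log\mathcal E(\widehat P_1,\dots,\widehat P_L),$$
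set to zero when the logarithm is undefined, is consistent by (9). It does not use $\sigma_n$. ∎

### 5.3 Unknown sources

**Theorem 5.3 (Ceiling without a source model).** *Let the sequence $\sigma_n$ be known, with $h_n\to0$.*

*(a) If $\log h_n=o(\log n)$, one count estimator is consistent for every fixed tame source.*

*(b) If $h_n\le n^{-\beta}$ along a subsequence, with $\beta>0$, then for every $\Delta>0$ there are two fixed, compactly supported tame sources whose informations differ by $\Delta+o(1)$ and for which $d_{\rm TV}(\mathbf N_n,\mathbf N_n')\to0$ along that subsequence.*

*By (2), consistency for all tame sources is therefore possible exactly when $I_n/\log n\to1$.*

*Proof.* For (a), it suffices by (2) to estimate $\operatorname{Ent}(f)=-p\,\mathbb E\log\xi$, where $\xi=f(X)^{1/p}$. Since $nh^j\to\infty$ for every $j$, (4) estimates every moment $\mathbb E\xi^j$ uniformly over each $\mathcal T_b$.

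On $\mathcal T_b$ we have $\xi\le b^{1/p}$ and $\mathbb P(\xi<s)\le s^{p/2}\int\sqrt f\le C_bs^{p/2}$. Truncate the logarithm near zero and apply the Weierstrass theorem. This gives a polynomial $P_b$ with $|\mathbb EP_b(\xi)-\mathbb E\log\xi|\le1/b$ throughout $\mathcal T_b$.

For integers $b\ge1$, choose increasing $n_b$ such that, for $n\ge n_b$ and $f\in\mathcal T_b$, the estimated moments determine $\mathbb EP_b(\xi)$ to within $1/b$ with probability at least $1-1/b$. Use $P_b$ when $n_b\le n<n_{b+1}$. The classes $\mathcal T_b$ increase, so this estimator is consistent for every tame $f$.

For (b), choose $L>1/\beta$ and take $t,t'$ from Lemma 4.2. In (8), give $U$ the bump density and replace the spacing $\log n$ by a sufficiently large constant. The resulting densities are fixed and tame, with entropies
$$\operatorname{Ent}(U)+\log L-\frac pL\sum_\ell\log t_\ell$$
and the analogous expression for $t'$. These differ by $\Delta$. With probability tending to one, the counts agree with those of the labeled models. Since $nh^L\to0$ along the subsequence, Theorem 4.1 completes the proof. ∎

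## 6. Discussion

For a standard Gaussian source, the counts determine informations almost $p+1$ times as large as the KSG ceiling. This gain depends on the source model. Each additional unknown component variance requires a rarer type of neighborhood, and the ceilings $(1+p/L)\log n$ decrease to $\log n$.

The obstruction comes from the reduction to counts. On the Gaussian channel, for instance, the residual variance estimates $I_n$ consistently at every noise level [7, Proposition E.4]. Our lower bounds do not cover procedures that use distances or the identities of neighbors.

The results concern fixed $p$ and $k$, Gaussian noise, the thin regime and convergence in probability. We give no rates, and the polynomial degree in Theorem 5.3(a) is not explicit. We do not settle count-based estimation for an unknown source when $u_n$ has a positive limit.

## Appendix A. Local Mass Estimates

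Let $U\sim f\in\mathcal T_b$ and $\mathcal D=\{f\ge e^{-(\log n)^2}\}$. The probability that $U\notin\mathcal D$ is at most $e^{-(\log n)^2/2}\int\sqrt f$, which is negligible. We have $\|\nabla\log f\|_1\le\Lambda$ wherever $f\ge e^{-2(\log n)^2}$. Integrating along segments gives, uniformly,
$$f(y)=(1+o(1))f(x)\qquad\text{for }x\in\mathcal D,\ |y-x|\le2n^{-1/(3p)}.\tag{A.1}$$

Let $r(x)$ be the least radius at which the cube centered at $x$ has mass $(\log n)^2/n$. This function is 1-Lipschitz. Put $\zeta=10w\log n$, and write
$$x\sim y\quad\text{if}\quad|x-y|\le\max\{r(x),r(y)\}+\zeta.$$

**Lemma A.1 (Neighborhood and slab masses).** *Uniformly over $x\in\mathbb R^p$, nonzero integer linear forms $\phi$ on $\mathbb R^p$ and intervals $\mathcal I$,*
$$\mathbb P(U\sim x)\le\frac\Lambda n,\qquad\mathbb P\{U\sim x,\ \phi(U)\in\mathcal I\}\le\frac\Lambda n\,\frac{\operatorname{length}(\mathcal I)}w+\mathbb P(U\notin\mathcal D).$$

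*Proof.* We prove the first bound for the larger relation with margin $2\zeta$.

Every cube with center $x$ and radius $r(x)+2\zeta$ has mass at most $\Lambda/n$. If $r(x)\le2\zeta$, this follows from $f\le b$. Otherwise, contract the cube toward $x$ until it has radius $r(x)$. The contraction ratio is at least $1/2$, and each point moves by at most $2\zeta$. By (A.1), the part of the larger cube in $\mathcal D$ has mass at most $2^{p+1}(\log n)^2/n$.

It remains to treat the points $y$ with $|y-x|\le r(y)+2\zeta$. Restrict them to a closed orthant based at $x$ and to a large closed ball, and let $y^*$ be one farthest from $x$. All the others satisfy
$$|y-y^*|\le|y^*-x|\le r(y^*)+2\zeta,$$
so their mass is at most $\Lambda/n$. Let the ball grow and sum over the $2^p$ orthants.

For the second bound, choose a coordinate $a$ in which $\phi$ has a nonzero coefficient. On $\mathcal D$, (A.1) gives $f(y)\le(2/w)\int_0^wf(y+ve_a)\,dv$. Substitute $y'=y+ve_a$. If $y\sim x$, then $y'$ is related to $x$ with margin $2\zeta$. For fixed $y'$, the values of $v$ with $\phi(y'-ve_a)\in\mathcal I$ have measure at most $\operatorname{length}(\mathcal I)$. The first bound completes the proof. ∎

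## Appendix B. Cluster Estimates for the Count Comparison

We work in the setting of Theorem 4.1. Primes refer to the model with scales $t'$, and neighbors always have the same label.

### B.1 Rounding and clusters

Let $\tau=wn^{-\gamma}$, so that $\eta=\sigma(\log n)/\tau\to0$. Round each source to $\widetilde U_i=\tau\lfloor U_i/\tau\rfloor$, and let $\mathcal F$ be generated by the labels and rounded sources. We use the same $\mathcal F$ in both models. Given $\mathcal F$, the observations are independent, and each source lies in a known cell of side $\tau$.

The *source offsets* of $j$ at $i$ are the $2p$ numbers $\pm(U_{j,a}-U_{i,a})$, whose maximum is $A_{ij}$. Define output and rounded offsets in the same way. Source offsets are within $\tau$, and output offsets within $2\tau$, of the rounded ones. A *comparison form* is the difference of two different source offsets at one query. It is a nonzero, translation-invariant integer linear form in at most three sources.

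Let $\widetilde R_i$ be the $k$th smallest rounded distance from $i$. Let $V_i$ consist of $i$ and all neighbors at rounded distance at most $\widetilde R_i+4\tau$. Since $\varepsilon_i\le\widetilde R_i+2\tau$, the counts of $i$ can be computed from $V_i$ alone.

Call $i$ *undecided* if two of the rounded offsets of members of $V_i\setminus\{i\}$ differ by at most $4\tau$. Some comparison form on $V_i$ then has absolute value at most $6\tau$.

A decided query has $|V_i|=k+1$ and is saturated. Moreover, the same signed coordinate attains both marginal distances to its $k$th neighbor. Its count pair is therefore $(k,k-1)$ exactly when
$$\pm(Z_{j,a}-Z_{i,a})>0,\tag{B.1}$$
where the neighbor $j$, the coordinate $a$ and the sign are determined by $\mathcal F$.

Link two undecided queries if their sets $V_i$ intersect. A *cluster* $\mathcal C$ is a connected component, and $V(\mathcal C)=\bigcup_{i\in\mathcal C}V_i$. Distinct clusters use disjoint observations, so their counts are independent given $\mathcal F$.

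**Lemma B.1 (Bounded clusters).** *There is a constant $K$ such that, outside an event of probability $O(n^{-10})$:*

1. *every $U_i$ lies in $\mathcal D$, and $U_j\sim U_i$ for all $j\in V_i$;*
2. *every $V_i$ has at most $K$ members, and every index belongs to at most $K$ of these sets;*
3. *every cluster has $|V(\mathcal C)|\le K$.*

*The expected number of undecided queries is at most $\Lambda n^{1-\gamma}$.*

*Proof.* The number of neighbors within $r(U_i)$ of $U_i$ is binomial with mean about $(\log n)^2/L$. It is at least $k$ outside a negligible event. Since $6\tau\le\zeta$, this proves item 1, which we now assume.

If $|V_i|\ge k+1+m$, then $m$ members have source distance within $6\tau$ of that of one further member. Expose $i$, that member and then the other $m$. Lemma A.1 and a union bound give probability at most $\Lambda n^{1-m\gamma}$ that this happens for some $i$. Taking $m>11/\gamma$ bounds $|V_i|$.

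Next fix $j$, and consider the queries $i$ with $j\in V_i$ and $\widetilde U_i-\widetilde U_j$ in a given closed orthant. A farthest such query has all the others in its own set $V_i$. This proves item 2.

The link graph now has degree at most a constant $d$. A cluster with at least $m(d+1)$ queries contains a connected set of exactly that size, in which some $m$ queries have disjoint sets $V_i$. We obtain boundedly many sources, connected under $\sim$, that carry $m$ comparison forms on disjoint sets of sources, each at most $6\tau$ in absolute value.

Expose these sources along a spanning tree. By Lemma A.1, each source after the first costs a factor $\Lambda/n$. For each form, the last exposed source with a nonzero coefficient costs a further factor $Cn^{-\gamma}$. That source is never the first, because the form is translation invariant. The union bound is again $\Lambda n^{1-m\gamma}$, which proves item 3. The same count for a single form gives the last assertion. ∎

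Call a cluster *admissible* if $|V(\mathcal C)|\le K$ and all its cells meet $\mathcal D$. On each of these cells, the conditional source density is at most $2\tau^{-p}$.

For an admissible cluster at noise level $s\sigma$, $0<s\le1$, let $\pi_{\mathcal C,\omega}(s)$ be the conditional probability of outcome $\omega\in\Omega$. Let $\pi_{\mathcal C,*}(s)$ be the conditional expected number of its queries with pair $(k,k-1)$. Summing over admissible clusters, define
$$\lambda_\omega=\sum_{\mathcal C}\pi_{\mathcal C,\omega}(t_{\ell(\mathcal C)}),\qquad\nu_\omega=\mathbb E\lambda_\omega,\qquad\omega\in\Omega\cup\{*\},$$
where $\ell(\mathcal C)$ is the cluster's label. The law $\operatorname{CP}(\nu)$ uses only $\omega\in\Omega$.

An unsaturated query $i$ has two source distances in $V_i$ within $4\sigma\log n$ of each other. The density bound therefore gives
$$\sum_{\omega\in\Omega}\pi_{\mathcal C,\omega}(s)\le C\eta.\tag{B.2}$$

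### B.2 Matching the intensities

**Lemma B.2 (Cancellation of low-order terms).** *For $\omega\in\Omega\cup\{*\}$, we have $|\nu_\omega-\nu'_\omega|\le Cn\eta^L$.*

*Proof.* Fix an admissible cluster and its noise vectors. Write its sources as $U_j=\widetilde U_j+\tau y_j$, with $y\in[0,1]^d$ and $d\le pK$. By tameness and (A.1), the conditional density $g$ of $y$ has bounded derivatives through order $L$.

The counts are determined by the signs of all differences between source or output offsets at a common query. Each sign pattern corresponds to a polytope
$$\Pi(s)=\{y:My\le a_0+sa_1\}\subset[0,1]^d.$$
Here $M$ belongs to a fixed finite list of integer matrices, $a_0$ is an integer vector, and $|a_1|\le C\eta$. The inequalities include those defining the cube. We claim that $\Psi(s)=\int_{\Pi(s)}g$ is $L$ times continuously differentiable on $(0,1]$, with $|\Psi^{(L)}|\le C\eta^L$.

Any $d$ independent rows of $M$ determine a candidate vertex, which moves affinely in $s$ with velocity $O(\eta)$. The slack of any inequality at this candidate has the form $\alpha_0+s\alpha_1$, where $\alpha_0$ is rational with bounded denominator and $\alpha_1=O(\eta)$. For large $n$, the slack is thus positive, zero or negative throughout $(0,1]$. The feasible candidates and their tight inequalities do not depend on $s$, and neither does the face lattice of $\Pi(s)$.

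If $\Pi(s)$ has empty interior, then $\Psi=0$. Otherwise, take the barycentric subdivision formed from the vertex averages of its faces. This gives boundedly many nondegenerate simplices whose vertices move affinely with velocity $O(\eta)$. Pull each integral back to a fixed simplex. The Jacobian is a polynomial in $s$ of constant sign, and every differentiation of the integrand contributes a factor $O(\eta)$. This proves the claim.

By Taylor's theorem at $s=1$, the function $\Psi$ is within $C\eta^L$ of a polynomial of degree less than $L$. Such a polynomial has the same sum over the entries of $t$ as over those of $t'$. Ties have probability zero, so summing over sign patterns and averaging over the noise gives
$$\Big|\sum_\ell\pi_{\mathcal C,\omega}(t_\ell)-\sum_\ell\pi_{\mathcal C,\omega}(t'_\ell)\Big|\le C\eta^L.$$
Permuting the label names preserves the law of the labels and rounded sources. Hence $\nu_\omega=L^{-1}\mathbb E\sum_{\mathcal C}\sum_\ell\pi_{\mathcal C,\omega}(t_\ell)$. There are at most $n$ clusters, and the result follows. ∎

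### B.3 Conditional Poisson approximation

Let $H$ be the histogram of count pairs among all unsaturated queries.

**Lemma B.3 (Compound Poisson law).** *In either model, $\operatorname{Var}\lambda_*=o(n)$ and*
$$\mathbb E\,d_{\rm TV}\big(\mathcal L(H\mid\mathcal F),\operatorname{CP}(\nu)\big)\longrightarrow0.$$

*Proof.* *Concentration.* Let $S$ be one of the sums $\lambda_\omega$, with summands in $[0,\beta]$, where $\beta\le K$. Replace observation $l$ by an independent copy, producing $S^{(l)}$ and sets $V_i^{(l)}$. Outside an event of probability $O(n^{-9})$, Lemma B.1 holds for the original sample and all $n$ modified samples. By Lemma A.1 and a Chernoff bound, we may also assume that each of the $2n$ sources is related under $\sim$ to at most $\Lambda$ others.

Call query $i$ *affected* if $l\in V_i\cup V_i^{(l)}$. There are at most $2K$ affected queries, and every other set $V_i$ is unchanged. A cluster survives with the same summand unless $V(\mathcal C)$ meets $V_i\cup V_i^{(l)}$ for an affected $i$. Thus one replacement destroys at most $4K^2$ clusters.

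If the replacement destroys $\mathcal C$, the old or new source $l$ is within two $\sim$-steps of $V(\mathcal C)$. So each cluster is destroyed by at most $\Lambda$ replacements. The summands are nonnegative, and hence $\sum_l(S-S^{(l)})_+^2\le\Lambda\beta S$. The Efron–Stein inequality in the form $\operatorname{Var}S\le\sum_l\mathbb E(S-S^{(l)})_+^2$ gives
$$\operatorname{Var}S\le\Lambda\beta\,\mathbb ES+O(n^{-6}).$$

For $\lambda_*$, take $\beta=K$ and use $\nu_*\le\Lambda n^{1-\gamma}$. For $\omega\in\Omega$, take $\beta=C\eta$ from (B.2). Treating the cases $\nu_\omega\ge1/n$ and $\nu_\omega<1/n$ separately, and using (6), we obtain
$$\mathbb E(\sqrt{\lambda_\omega}-\sqrt{\nu_\omega})^2\le\min\{\operatorname{Var}(\lambda_\omega)/\nu_\omega,\ 2\nu_\omega\}\longrightarrow0.\tag{B.3}$$

*Poisson approximation.* We include a short form of the standard multivariate bound; see [14] for sharper versions. A sum of independent Bernoulli variables with parameters $p_i$ is within $\max_ip_i$ of the Poisson law with the same mean [13]. Also, the Hellinger affinity gives
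$$d_{\rm TV}(\operatorname{Pois}(a),\operatorname{Pois}(b))\le|\sqrt a-\sqrt b|.\tag{B.4}$$

Condition on $\mathcal F$, order $\Omega$, and reveal in turn which admissible clusters have each outcome. At stage $\omega$, the remaining clusters succeed independently with probabilities $O(\eta)$. Their conditional mean $\bar\lambda_\omega$ is itself a sum of independent terms, determined by the earlier stages. It has expectation $\lambda_\omega$ and variance $O(\eta^2\lambda_\omega)$.

By (B.4), the conditional law of the number of successes is therefore within $O(\eta)$ of $\operatorname{Pois}(\lambda_\omega)$ on average. Summing over the finitely many stages shows that the outcome counts are within $O(\eta)$ of independent Poisson variables with means $\lambda_\omega$. Equations (B.3) and (B.4) replace $\lambda$ by $\nu$. Finally, all clusters are admissible with probability tending to one. ∎

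### B.4 Isolated unsaturated queries

Fix a closed cube $\mathcal Q$ with nonempty interior on which $f$ is positive.

**Lemma B.4 (Single-query outcomes).** *Suppose $nh^{L-1}\ge1$. For every count pair $\theta$ of excess $T$, with $1\le T<L$, the outcome consisting of one query with pair $\theta$ has intensity at least $cnh^T$ in either model.*

*Proof.* Write $\theta=(k-1+m_+,\,k-1+m_-)$, where $m_\pm\ge0$ and $m_++m_-=T+1$. Choose signs $s_0,\dots,s_T$, of which $m_+$ are positive, and put $\rho=\sigma t_1$.

*Source positions.* Let $E$ be the following event. Query 1 has label 1 and $U_1\in\mathcal Q$. The cube of radius $4w$ about $U_1$ contains exactly $k+T$ other sources, all with label 1. Of these, $k-1$ lie within $w$ of $U_1$. The other $T+1$, called *tied*, have displacements from $U_1$ with first coordinates
$$s_j\big(r+\rho d_j+\rho\mathbf 1\{s_j=-1\}\big),\qquad r\in[2w,3w],\quad d_0=0,\quad d_1,\dots,d_T\in[\tfrac14,\tfrac12],$$
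and remaining coordinates in $[-w,w]$.

Integrating over these positions gives $\mathbb P(E)\asymp h^T$, and $h^T\ge1/n$. On $E$, all tied sources belong to $V_1$, so query 1 lies in a cluster $\mathcal C$. Condition on $E$ and on the indices playing each role. Then $r$, the $d_j$ and the free displacement coordinates have a joint density comparable to the uniform one. Given these sources, the others are independent with densities at most $2f$.

*Separation.* We claim that, for a small constant $\kappa\le1/2$, the following holds with conditional probability at least $1/2$. The conclusions of Lemma B.1 hold. For each $i\in\mathcal C\setminus\{1\}$, the source distances from $i$ to the other members of $V_i$ differ pairwise by more than $\kappa\rho$. They differ by more than $3\rho$ when one of the two members is observation 1.

Lemma B.1 fails with conditional probability $o(1)$. Any other failure makes a comparison form $\phi$ on $V(\mathcal C)$ small. If $\phi$ involves a source outside the cube of radius $4w$, the exposure argument of Lemma B.1 bounds the total probability by $\Lambda h=o(1)$. Otherwise, $\phi$ is one of boundedly many nonconstant affine functions of the parameters above, and $\mathbb P(|\phi|\le\kappa\rho)\le C\kappa$.

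Suppose in the latter case that one of the two members is observation 1. In terms of displacements from $U_1$, the coefficients of $\phi$ then sum to $\pm1$. Either $\phi$ involves a free coordinate of range $2w$, or it involves only first coordinates of tied sources and its coefficient of $r$ is odd. In both cases, $\mathbb P(|\phi|\le3\rho)\le Ch$. This proves the claim.

*Noise values.* Require $|Z_1+e_1|\le\kappa/10$, and $|Z_j|\le\kappa/10$ for all other $j\in V(\mathcal C)$. This has probability at least $c$. For each $i\in\mathcal C\setminus\{1\}$, the intervals with endpoints $A_{ij}$ and $B_{ij}$, $j\in V_i\setminus\{i\}$, are pairwise disjoint. Thus $i$ is saturated.

At query 1, the two marginal distances to the $j$th tied source are $r+\rho d_j$ and $r+\rho d_j+\rho$, up to errors of at most $\rho/10$. The smaller is the source distance exactly when $s_j=1$. Tied source 0 is therefore the $k$th joint neighbor, and each tied source enters exactly one marginal count, as prescribed by its sign. The count pair is $\theta$. Summing over the $n$ choices of query completes the proof. ∎

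### B.5 Orientations of saturated queries

The histogram $H$ omits the number $W$ of queries with pair $(k,k-1)$. The last lemma shows that $W$ does not help to distinguish the models.

**Lemma B.5 (Reduction to cluster outcomes).** *We have*
$$d_{\rm TV}(\mathbf N_n,\mathbf N_n')\le d_{\rm TV}(\operatorname{CP}(\nu),\operatorname{CP}(\nu'))+o(1).$$

*Proof.* The pair $(H,W)$ determines the full histogram of $\mathbf N_n$. By exchangeability, $\mathbf N_n$ is a uniform arrangement of that histogram in either model. It suffices to compare $(H,W)$ with $(H',W')$.

Let $\mathcal V=\bigcup_{\mathcal C}V(\mathcal C)$. Given $\mathcal F$, couple the observations in $\mathcal V$ so that $H=H'$ with maximal probability. Outside $\mathcal V$, use the same sources and noise vectors in both models, drawn independently of this coupling. By Lemma B.3,
$$\mathbb P(H\ne H')\le d_{\rm TV}(\operatorname{CP}(\nu),\operatorname{CP}(\nu'))+o(1).$$

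*Queries near clusters.* Let $W_1$ be the contribution to $W$ from queries with $V_i\cap\mathcal V\neq\emptyset$. By (B.1), all other queries contribute identically in the two models.

Work on the $\mathcal F$-measurable event that item 2 of Lemma B.1 holds and all clusters are admissible. Then $W_1$ has $o_{\mathbb P}(n)$ terms, each sharing observations with boundedly many others. Its conditional variance is $o_{\mathbb P}(n)$, and the same holds for $W_1'$. Each decided query contributes conditional mean $1/2$, so
$$\mathbb E(W_1-W_1'\mid\mathcal F)=\lambda_*-\lambda_*'.$$
Lemmas B.2 and B.3, together with (6), now give
$$W_1-W_1'=o_{\mathbb P}(\sqrt n).\tag{B.5}$$

*Free queries.* Call $i$ *free* if $V_i\cap\mathcal V=\emptyset$ and $i$ belongs to no other query's set. We show that there are at least $cn$ free queries with probability tending to one.

Pack $\mathcal Q$ with order $n$ disjoint cubes of radius $11w$. Call such a cube *good* if both of the following hold.

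- Exactly one source lies within $10w$ of its center, and that source has label 1 and lies within $w$ of the center.
- Every subcube of side $w$ in the natural tiling of the remaining shell contains at least $k+1$ sources with label 1.

Each cube is good with probability at least $c$. Replacing one observation changes the number of good cubes by at most two, so this number has variance $O(n)$.

A source with label 1 at distance $d>10w$ from the center of a good cube has $k$ neighbors within $d-9w$. Its distance from the central source is at least $d-w$. Hence the central source belongs to no other query's set. Only $o_{\mathbb P}(n)$ queries have $V_i\cap\mathcal V\ne\emptyset$, which proves the claim.

*Smoothing.* Condition on everything in both models except the noise vectors of free queries. This fixes $H$, $H'$ and the contributions of all queries that are not free. By (B.1), the free queries contribute a sum of independent Bernoulli variables, with the same parameters $p_i$ in both models.

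Given $\mathcal F$, each $p_i$ is uniform on $(0,1)$ and depends on one neighbor's noise vector. That vector serves at most $K$ queries. By Chebyshev's inequality, $v=\sum_ip_i(1-p_i)\ge cn$ with probability tending to one.

A sum of independent Bernoulli variables with variance $v$ is unimodal, and its largest atom is $O(v^{-1/2})$. Shifting it by an integer $m$ therefore changes its law by $O(|m|v^{-1/2})$ in total variation. Consequently
$$d_{\rm TV}\big((H,W),(H',W')\big)\le\mathbb P(H\neq H')+\mathbb E\min\big\{1,\ C|W_1-W_1'|/\sqrt n\big\}+o(1).$$
The expectation tends to zero by (B.5). ∎
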